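\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{xspace}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTLf}{LTL$_f$\xspace}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Next}{\raisebox{-0.27ex}{\LARGE$\circ$}}
\newcommand{\Wnext}{\raisebox{-0.27ex}{\LARGE$\bullet$}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\true}{\mathit{true}}
\newcommand{\env}{\mathit{env}}
\newcommand{\Envs}{\llbracket \env \rrbracket}
\newcommand{\stopact}{\mathbf{stop}}
\newcommand{\play}{\mathsf{Play}}
\newcommand{\able}{\mathsf{Able}}
\newcommand{\win}{\mathsf{Win}}
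\newcommand{\pd}{\varphi_{\mathrm{d}}}
\newcommand{\pr}{\varphi_{\mathrm{r}}}
\newcommand{\pfd}{\varphi_{\mathrm{fd}}}
\newcommand{\pfr}{\varphi_{\mathrm{fr}}}
\newcommand{\last}{\mathit{last}}
\newcommand{\same}{\mathit{same}}
\newcommand{\back}{\mathit{back}}

\title{Check Your Rights Only When You Stop:\\
A Short Proof for \LTLf Synthesis with Duties and Rights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and De Giacomo introduced \LTLf synthesis with duties and rights, in which
an agent must complete one task while staying able to complete another. Under a
realizable safety specification of the environment, they showed that the problem
is 2EXPTIME-complete and that solutions can be computed in doubly exponential
time, also when further duties and rights arrive during execution. We give a
simpler proof. Its key step is that an agent keeps its rights throughout all of
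its plays as soon as it has them at the end of all of its plays. The problem
thus becomes ordinary synthesis, and one kind of least fixpoint on one arena
solves both of its versions. The upper bounds take three short lemmas and assume
no external result. The lower bound assumes only that alternating exponential
space equals 2EXPTIME.
\end{abstract}

\section{Introduction}

Imagine a robot that has to deliver a parcel, and that wants to remain able to
return to its dock as well. It may seem that the robot has to monitor this
ability at every step. But suppose it knows only that, however the delivery
goes, it will be able to return once it has finished. Then it is able to return
at every earlier moment too: it can finish first and return afterwards. We use
this remark to simplify the theory of duties and rights.

That theory is due to \citet{ZD22}, cited below as ZD, with the numbering of the
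arXiv version. It extends synthesis for Linear Temporal Logic on finite traces
(\LTLf) \citep{DV13,DV15}, and assumes an environment that enforces a realizable
safety specification. The main result of ZD says that realizability reduces to a
reachability game and is 2EXPTIME-complete, and that doubly exponential time
suffices to build two transducers, one for the duties and one for exercising the
rights on demand (their Theorems~4--7). They extend it to duties and rights that
arrive after a feasible history (their Theorems~9--11).

Their proof translates each formula into an automaton, solves a safety game for
the environment, and restricts the arena to a most permissive strategy
\citep{BJW02}. It then solves a reachability game on a product, and next a
reachability-safety game, through another reduction. For further duties and
rights, it relates environment strategies before and after a history and repeats
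the construction. Later work on neighboring problems keeps these tools.
\citet{ADDFRZ23} treat safety specifications by a safety game, a restriction and
a product. \citet{DLPPV26} treat further duties, without rights, by advancing
automata through the history and taking a product.

We prove the same results, for both versions at once, in three steps. First,
rights need to be checked only at the end of a play (Lemma~\ref{lem:end}), which
removes the reachability-safety game. Second, a single arena, read off the
semantics of \LTLf, tracks all formulas, old and new (Lemma~\ref{lem:arena}),
which removes the separate translations and their products. Third, a single
fixpoint lemma tells what the agent can enforce after any feasible history
(Lemma~\ref{lem:game}), with no safety game and no representation of the set of
environment strategies. The argument applies without change to several rights
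that must each remain available, even if they exclude one another.

The contribution is Lemma~\ref{lem:end}, which we have not seen stated for this
problem, and the proof organized around it. The tools are known. The lemma itself
is proved by the usual composition of strategies. The realizability criterion for
one right, and the idea of aiming at the duties inside a stored winning region,
are from ZD. Using one winning region in the target of another game is familiar
from alternating-time logic \citep{AHK02}. Our arena combines the classical
transition monoid with the fact that \LTLf is deterministic when read backwards
\citep[cf.][]{CKS81,DDFR20}. Counting a violation by the environment as a win for
the agent follows \citet{CBM18} and \citet{ADMR19}. Finally, ZD quote the lower
bound from \citet{DV15}. One may do the same here, but we include a direct
reduction so that no theorem about synthesis is assumed. It uses the standard
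comparison of tape addresses \citep{VS85}, carried out on all prefixes of a trace
as in \citet{BLTVW23} and \citet{ADRV24}.

\section{Preliminaries}

\subsection{\texorpdfstring{\LTLf}{LTLf} Basics}\label{sec:ltlf}

Let $\X$ and $\Y$ be disjoint finite sets of variables, owned by the environment
and the agent respectively, and let $\Sigma=2^{\X\cup\Y}$. A \emph{history} is a
word in $\Sigma^*$. Formulas are built from variables with $\neg$, $\wedge$,
$\Next$ and $\Until$. The empty history $\epsilon$ satisfies no formula, not even
a negated one. For $a\in\Sigma$ and $u\in\Sigma^*$, the Boolean connectives have
their usual meaning on $au$, and
\begin{itemize}
\item $au\models z$ iff $z\in a$, for a variable $z$;
\item $au\models\Next\varphi$ iff $u\models\varphi$;
\item $au\models\varphi\Until\psi$ iff $au\models\psi$, or both $au\models\varphi$
and $u\models\varphi\Until\psi$.
\end{itemize}
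A formula \emph{holds at position} $i\ge0$ if the suffix starting there satisfies
it. We write $\Diamond\varphi$ for $\true\Until\varphi$, $\Box\varphi$ for
$\neg\Diamond\neg\varphi$, and $\Wnext\varphi$ for $\neg\Next\neg\varphi$.

\subsection{Strategies under Safety Env Specs}

In each round the environment picks $X\subseteq\X$, and then the agent picks
$Y\subseteq\Y$. The move $Y=\emptyset$ is called $\stopact$, and so is the formula
$\bigwedge_{y\in\Y}\neg y$. An \emph{environment strategy} is a map
$\gamma:(2^\Y)^*\to2^\X$. An \emph{agent strategy} is a map
$\sigma:(2^\X)^+\to2^\Y$ that plays $\stopact$ at some point along every infinite
sequence of inputs. A history $(X_0\cup Y_0)(X_1\cup Y_1)\cdots$ is
\emph{compatible} with $\gamma$ if $X_i=\gamma(Y_0\cdots Y_{i-1})$ at all its
positions, and with $\sigma$ if $Y_i=\sigma(X_0\cdots X_i)$ at all its positions.
The longest stop-free history compatible with both is $\play(\gamma,\sigma)$. ZD
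also ask the agent to repeat $\stopact$ forever after its first use. Overwriting
the later moves achieves this and changes no play.

Given a formula $\env$, the set $\Envs$ consists of those $\gamma$ for which every
nonempty compatible history satisfies $\env$.\footnote{This is the set that ZD
compute. To require $\env$ only against agents that never resume after stopping,
replace it by $\env\vee\Diamond(\stopact\wedge\Next\neg\stopact)$.} A history is
\emph{feasible} if it is stop-free and compatible with some $\gamma\in\Envs$. As in
ZD, we assume throughout that $\env$ is \emph{realizable}, that is,
$\Envs\ne\emptyset$. Hence $\epsilon$ is feasible.

\begin{definition}
Let $l$ be a feasible history compatible with $\sigma$. The \emph{plays of
$\sigma$ through $l$} are the histories $\play(\gamma,\sigma)$ with
$\gamma\in\Envs$ compatible with $l$. If they all belong to a set $G$, then
$\sigma$ \emph{enforces $G$ from $l$}. We write $\able(G)$ for the set of feasible
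histories from which some compatible strategy enforces $G$.
\end{definition}

Plays through $l$ are feasible and extend $l$. We write $L(\varphi)$ for the set of
stop-free histories that satisfy $\varphi$. In the terms of ZD, enforcing
$L(\varphi)$ from $h$ is enforcing $\varphi$ \emph{with respect to} $h$, and
enforcing $h\cdot L(\varphi)$ from $h$ is enforcing $\varphi$ \emph{after} $h$.

\section{Synthesis with Duties and Rights}

We recall the problem, with duties $\pd$ and rights $\pr$.

\begin{definition}[ZD]\label{def:basic}
A \emph{solution} of $\Prob=(\env,\pd,\pr)$ is a strategy $\sigma$ that enforces
$L(\pd)$ from $\epsilon$ and such that every prefix of every play of $\sigma$
through $\epsilon$ is in $\able(L(\pd\wedge\pr))$.
\end{definition}

To avoid arguing twice, we allow an initial history and several rights from the
outset. Fix a feasible history $h$. A \emph{goal} is a set of the form
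$L(\alpha)$, $h\cdot L(\beta)$ or $L(\alpha)\cap h\cdot L(\beta)$, given by its
formulas.

\begin{definition}\label{def:general}
An \emph{instance} is a tuple $(\env,h,D,O_1,\dots,O_k)$, where $h$ is feasible
and the \emph{duty} $D$ and the \emph{options} $O_j$ are goals. A \emph{solution}
is a strategy $\sigma$ that enforces $D$ from $h$ and such that, for every play
$p$ of $\sigma$ through $h$, every prefix of $p$ of length at least $|h|$ is in
$\bigcap_j\able(O_j)$.
\end{definition}

Thus $\Prob$ is the instance $(\env,\epsilon,L(\pd),L(\pd\wedge\pr))$. A problem is
\emph{realizable} if it has a solution. Its \emph{size} $n$ is the number of
variables plus the total length of its formulas.

\subsection{Synthesis Technique}

\noindent\textbf{Step 1.} Move the rights to the end of the play.

\begin{lemma}\label{lem:end}
A strategy $\sigma$ is a solution of an instance iff it enforces
$D\cap\bigcap_j\able(O_j)$ from $h$.
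\end{lemma}

\begin{proof}
($\Rightarrow$) A play is a prefix of itself.

($\Leftarrow$) Fix $j$. For each play $p$ of $\sigma$ through $h$, choose $\sigma_p$
enforcing $O_j$ from $p$. Let $\sigma^*$ imitate $\sigma$ until the round in which
$\sigma$ would first stop. If the history $p$ before that round is a play of
$\sigma$ through $h$, then $\sigma^*$ moves as $\sigma_p$ in that round and all later
ones. Otherwise it stops. Since $\sigma$ and each $\sigma_p$ eventually stop, so does
$\sigma^*$.

For $\gamma\in\Envs$ compatible with $h$ and $p=\play(\gamma,\sigma)$, we have
$\play(\gamma,\sigma^*)=\play(\gamma,\sigma_p)\in O_j$. Now let $l$ extend $h$ and be
a prefix of a play of $\sigma$ through $h$. Then $l$ is feasible and compatible with
$\sigma^*$, and every $\gamma$ compatible with $l$ is compatible with $h$. So
$\sigma^*$ enforces $O_j$ from $l$.
\end{proof}

\noindent\textbf{Step 2.} Build the arena. Let $C$ be the set of subformulas of
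$\neg\env$, of $\Box\neg\stopact$, and of the formulas in the goals. Put
$t(u)=\{\psi\in C\mid u\models\psi\}$, so that $t(\epsilon)=\emptyset$. The clauses
of Section~\ref{sec:ltlf}, applied to smaller formulas first, compute $t(au)$ from
$a$ and $t(u)$. Applied to an arbitrary subset of $C$ in place of $t(u)$, they
define a map $f_a:2^C\to2^C$ with $f_a(t(u))=t(au)$. The arena has states and
transitions
\[
Q=\{\text{all maps } 2^C\to2^C\},\qquad \delta(q,a)=q\circ f_a ,
\]
and its initial state is the identity. We write $q_u$ for the state reached on $u$.

\begin{lemma}\label{lem:arena}
For every history $u$, we have $t(u)=q_u(\emptyset)$ and
$t(hu)=q_h(q_u(\emptyset))$.
\end{lemma}

\begin{proof}
If $u=a_1\cdots a_i$, then $q_u=f_{a_1}\circ\dots\circ f_{a_i}$. Hence
$q_u(t(v))=t(uv)$ for all histories $u$ and $v$.
\end{proof}

We run the arena only on the part of a history that follows $h$. Let $G$ be a set
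of stop-free histories. We say that $R\subseteq Q$ \emph{represents} $G$ if
\[
hu\in G \iff q_u\in R
\qquad\text{whenever $hu$ is compatible with some $\gamma\in\Envs$.}
\]
By Lemma~\ref{lem:arena}, the goals $L(\alpha)$ and $h\cdot L(\beta)$ of the instance
are represented by
\[
\{q\mid \alpha,\ \Box\neg\stopact\in q_h(q(\emptyset))\}
\qquad\text{and}\qquad
\{q\mid \beta,\ \Box\neg\stopact\in q(\emptyset)\},
\]
and a goal $L(\alpha)\cap h\cdot L(\beta)$ by the intersection of these sets.
Likewise, the set $B=\{q\mid\neg\env\in q_h(q(\emptyset))\}$ contains $q_u$ iff $hu$
is nonempty and violates $\env$.

\medskip
\noindent\textbf{Step 3.} Compute what the agent can enforce. For $R\subseteq Q$,
solve the reachability game with target $R\cup B$:
\[
W^0=R\cup B,\qquad
W^{i+1}=W^i\cup\{q\mid\forall X\,\exists Y.\ \delta(q,X\cup Y)\in W^i\},\qquad
\win(R)=\bigcup_i W^i .
\]
The transducer $\T_R$ is the arena with the output function
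\[
\tau(q,X)=
\begin{cases}
\{Y\mid\delta(q,X\cup Y)\in W^i\} & \text{if } q\in W^{i+1}\setminus W^i,\\
\{\stopact\} & \text{if } q\in W^0 \text{ or } q\notin\win(R).
\end{cases}
\]
A strategy is \emph{generated by $\T_R$ at $hu$} if it first replays the agent's
moves in $hu$, and then runs the arena from $q_u$, always picking some
$Y\in\tau(q,X)$. It stops on all inputs: outside $\win(R)$ it stops at once, and
inside it the least $i$ with $q\in W^i$ decreases until it is $0$.

\begin{lemma}\label{lem:game}
Let $R$ represent $G$, and let $hu$ be feasible. Then $hu\in\able(G)$ iff
$q_u\in\win(R)$. In that case every strategy generated by $\T_R$ at $hu$ enforces
$G$ from $hu$.
\end{lemma}

\begin{proof}
($\Leftarrow$) Run a generated strategy against any $\gamma\in\Envs$ compatible with
$hu$. From $hu$ on, it reaches a history $hv$ with $q_v\in R\cup B$, and then plays
$\stopact$. As $hv$ is compatible with $\gamma$, we have $q_v\notin B$. So $q_v\in R$,
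and $hv\in G$. In particular $hv$ is stop-free, so it is the play.

($\Rightarrow$) Suppose $q_u\notin\win(R)$, and take $\gamma\in\Envs$ compatible with
$hu$. Every $q\notin\win(R)$ has a move $X$ such that
$\delta(q,X\cup Y)\notin\win(R)$ for all $Y$. Let $\gamma'$ act as $\gamma$, except
that once the history $hu$ has been produced it always picks such moves. A history
compatible with $\gamma'$ either is compatible with $\gamma$, or is an extension $hv$
of $hu$ with $q_v\notin\win(R)\supseteq B$. Hence $\gamma'\in\Envs$. For any $\sigma$
compatible with $hu$, $\play(\gamma',\sigma)$ is an extension $hv$ of $hu$ with
$q_v\notin\win(R)\supseteq R$, so it is not in $G$.
\end{proof}

We now put the three steps together.

\begin{theorem}\label{thm:general}
Given an instance $(\env,h,D,O_1,\dots,O_k)$ of size $n$, with $h$ feasible, time
$(|h|+1)\cdot2^{2^{O(n)}}$ suffices to decide realizability and to build transducers
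$\T,\T_1,\dots,\T_k$ such that:
\begin{enumerate}
\item[(i)] if the instance is realizable, every strategy generated by $\T$ at $h$ is
a solution;
\item[(ii)] for every $l\in\able(O_j)$ that extends $h$, every strategy generated by
$\T_j$ at $l$ enforces $O_j$ from $l$.
\end{enumerate}
If $k=1$ and $O_1\subseteq D$, then the instance is realizable iff $h\in\able(O_1)$,
which is decided by a single reachability game.
\end{theorem}

\begin{proof}
Let $R_D,R_1,\dots,R_k$ represent $D,O_1,\dots,O_k$, as in Step~2. A member of $D$
that is compatible with some $\gamma\in\Envs$ is feasible. So, by
Lemma~\ref{lem:game},
\[
R=R_D\cap\bigcap_j\win(R_j)
\qquad\text{represents}\qquad
D\cap\bigcap_j\able(O_j).
\]
By Lemmas~\ref{lem:end} and~\ref{lem:game}, the instance is realizable iff
$q_\epsilon\in\win(R)$, and $\T=\T_R$ satisfies (i). By Lemma~\ref{lem:game},
$\T_j=\T_{R_j}$ satisfies (ii).

As for the time, $|C|=O(n)$ gives $|Q|=2^{|C|2^{|C|}}=2^{2^{O(n)}}$. Computing $q_h$
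takes $|h|$ compositions. Each of the $k+1\le n+1$ fixpoints takes at most $|Q|+1$
passes over $Q\times\Sigma$.

For the last claim, a solution gives $h\in\able(O_1)$ by definition. Conversely, a
strategy that enforces $O_1\subseteq D$ from $h$ is a solution, since it is itself
the required witness at every prefix. By Lemma~\ref{lem:game}, $h\in\able(O_1)$ iff
$q_\epsilon\in\win(R_1)$.
\end{proof}

Against any $\gamma\in\Envs$ compatible with $h$, a solution generated by $\T$ stops
at the first history, from $h$ on, at which the duty is met and all options are
available. So, like the transducer of ZD, it does not go on to exercise the rights
unasked. The main result of ZD follows.

\begin{theorem}\label{thm:main}
Let $\Prob=(\env,\pd,\pr)$ have size $n$, with $\env$ realizable.
\begin{enumerate}
\item[(a)] $\Prob$ is realizable iff some strategy enforces $L(\pd\wedge\pr)$ from
$\epsilon$, which is decided by a single reachability game.
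\item[(b)] If $\Prob$ is realizable, time $2^{2^{O(n)}}$ suffices to build a transducer
whose strategies are solutions, and a second transducer that, at any prefix $l$ of
any play of any solution, generates strategies enforcing $L(\pd\wedge\pr)$ from $l$.
\item[(c)] Deciding whether $\Prob$ is realizable is 2EXPTIME-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parts (a), (b) and membership.} Apply Theorem~\ref{thm:general} with
$h=\epsilon$, $D=L(\pd)$ and $O_1=L(\pd\wedge\pr)$.

\smallskip
\emph{Hardness.} We use the theorem of \citet{CKS81} that every language in 2EXPTIME
is accepted by an alternating Turing machine $M$ in exponential space. After the
usual normalizations, $M$ has one tape and halts on all branches, and each
non-halting configuration has two successors, numbered $0$ and $1$. On input $w$,
the head stays within cells $1,\dots,N-2$, where $N=2^s$ and $s$ is polynomial in
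$|w|$. We treat a halting configuration as its own successor. A configuration is a
word of $N$ symbols, for cells $0,\dots,N-1$, in which the symbol under the head also
records the state. The initial one is a word $v$ of length $O(|w|)$ padded with
blanks.

The environment will write successive configurations, one symbol per round. In round
$i$ it plays a symbol $c_i$, coded by a fixed number of variables, an address in the
variables $b_0,\dots,b_{s-1}$, and a bit $x_i$. The agent plays a bit $y_i$, and has
a second variable that lets it play either value without stopping. The successor of
a configuration is selected in the round $i$ in which its head symbol is written: by
$x_i$ if the state is universal, and by $y_i$ if it is existential. Put
$e_i=(c_i,x_i,y_i)$. A step of $M$ affects only the head's cell and its neighbors.
So there is a function $g$, depending only on $M$, such that the symbols spell the
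selected computation iff
\begin{equation}\label{eq:run}
c_0\cdots c_N \text{ is $v$ padded with blanks, and }\;
c_i=g(e_{i-N-1},e_{i-N},e_{i-N+1})\;\text{ for } i>N .
\end{equation}
We identify symbols and triples with the propositional formulas that code them, and
define
\[
\last=\neg\Next\true,\qquad
\same=\bigwedge_{j<s}\bigl(b_j\leftrightarrow\Diamond(\last\wedge b_j)\bigr),\qquad
\back=\same\wedge\Next(\neg\same\Until\last).
\]
With $\oplus$ for exclusive or, let $\env$ be the conjunction of
\begin{align}
&\bigwedge_{j<s}\Bigl(\neg b_j\wedge\Box\bigl(\last\vee
 (\Next b_j\leftrightarrow(b_j\oplus{\textstyle\bigwedge_{m<j}}b_m))\bigr)\Bigr),
 \label{eq:count}\\
&\bigwedge_{j<|v|}\Wnext^{j}v_j\ \wedge\
 \bigl(\Diamond\Next\back\vee\Wnext^{|v|}\Box\,\mathit{blank}\bigr),
 \label{eq:init}\\
&\bigwedge_{e,e',e''}\Box\Bigl(\bigl(e\wedge\Next(\back\wedge e'\wedge\Next e'')\bigr)
 \rightarrow\Diamond\bigl(\last\wedge g(e,e',e'')\bigr)\Bigr).
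 \label{eq:step}
\end{align}
This formula is computable from $w$ in polynomial time.

Consider a history with last position $i$. Formula~\eqref{eq:count} says that the
addresses count from $0$ modulo $N$. Given this, $\back$ holds exactly at position
$i-N$, and nowhere if $i<N$. So $\Diamond\Next\back$ says that $i>N$. Hence
\eqref{eq:init} checks the word $v$ and, if $i\le N$, the blanks after it, while
\eqref{eq:step} checks the equation for $c_i$ if $i>N$. By induction on the length,
all nonempty prefixes of a history satisfy $\env$ iff its addresses are correct and
its symbols obey~\eqref{eq:run} as far as they go. These values are determined by the
earlier rounds. Therefore $\Envs$ is nonempty, and consists of the strategies that
write these values and choose the bits $x_i$ at will.

Let $\pr=\true$ and $\pd=\Diamond\mathit{acc}$, where $\mathit{acc}$ says that the
current symbol records an accepting state. If $M$ accepts $w$, the agent enforces
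$L(\pd)$ by making the existential choices of an accepting computation tree, and
stopping after enough rounds to cover its longest branch. If $M$ rejects $w$, the
environment can make the universal choices so that no accepting state is ever
written. By (a), $\Prob$ is realizable iff $M$ accepts $w$.
\end{proof}

\section{Further Duties and Rights During Execution}

Suppose that new duties $\pfd$ and new rights $\pfr$ arrive after a feasible history
$h$. The old formulas still refer to the whole play, and the new ones refer to the
part after $h$. So we put
\[
D=L(\pd)\cap h\cdot L(\pfd),\qquad
O_{\mathrm{r}}=L(\pd\wedge\pr),\qquad
O_{\mathrm{fr}}=h\cdot L(\pfd\wedge\pfr).
\]
The construction and Lemma~7 of ZD keep the two rights available jointly, whereas
their Definition~9 lists them as separate requirements. We cover both readings.

\begin{definition}\label{def:further}
A strategy $\sigma$ is a \emph{solution} of
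$\hat\Prob=(\env,\pd,\pr,\pfd,\pfr,h)$ if
\begin{enumerate}
\item every prefix of $h$ is in $\able(O_{\mathrm{r}})$, and
\item $\sigma$ is a solution of the instance
$(\env,h,D,O_{\mathrm{r}}\cap O_{\mathrm{fr}})$ in the \emph{joint} reading, or of the
instance $(\env,h,D,O_{\mathrm{r}},O_{\mathrm{fr}})$ in the \emph{separate} reading.
\end{enumerate}
\end{definition}

\begin{example}
The readings differ. Let $\Y=\{y,z\}$, $h=\epsilon$, $\env=\pd=\pfd=\true$,
$\pr=\Next y$ and $\pfr=\Next\neg y$. Playing $\{z\}$ and then stopping keeps each
right available, but no history satisfies both.
\end{example}

\subsection{Synthesis Technique}

No new construction is needed.

\begin{theorem}\label{thm:further}
Let $\hat\Prob$ have size $n$, with $h$ feasible. In either reading, realizability of
$\hat\Prob$ is 2EXPTIME-complete. If $\hat\Prob$ is realizable, a transducer whose
strategies are solutions can be built in time $(|h|+1)\cdot2^{2^{O(n)}}$.

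In the joint reading, once condition~1 has been checked, a single reachability game
decides realizability. Moreover, the same time suffices to build three transducers
with which the agent, at any point from $h$ on along a play of a solution, can fulfill
both duties together with $\pr$, with $\pfr$, or with both.
\end{theorem}

\begin{proof}
\emph{Membership and synthesis.} Condition~1 does not involve $\sigma$. Prefixes of $h$
are feasible, so Lemma~\ref{lem:game}, used with the empty initial history and
$G=O_{\mathrm{r}}$, decides it by one fixpoint and one run of the arena on $h$.
Theorem~\ref{thm:general} handles condition~2. Its last claim applies in the joint
reading, because $O_{\mathrm{r}}\cap O_{\mathrm{fr}}\subseteq D$.

For the three transducers, add $D\cap O_{\mathrm{r}}$ and $D\cap O_{\mathrm{fr}}$ as
options. Both contain $O_{\mathrm{r}}\cap O_{\mathrm{fr}}$, and $\able$ is monotone, so
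the solutions do not change. Now apply Theorem~\ref{thm:general}(ii).

\smallskip
\emph{Hardness.} Use the reduction of Theorem~\ref{thm:main}, with $h=\epsilon$ and
$\pr=\pfd=\pfr=\true$. Then $O_{\mathrm{r}}$ and $O_{\mathrm{fr}}$ contain $D=L(\pd)$.
So, in either reading, the solutions are exactly the strategies that enforce $L(\pd)$
from $\epsilon$.
\end{proof}

An agent that has already committed to $\pr$ during $h$ is covered by replacing $\pd$
with $\pd\wedge\pr$.

\section{Conclusion}

We have reproved the main results of Zhu and De Giacomo on synthesis with duties and
rights. Because the agent always stops, keeping a right is a condition on where it
stops. One fixpoint per option finds the histories at which stopping is permitted,
and one more leads the agent to them. Further duties and rights only add formulas and
change the target sets, and mutually exclusive rights need no extra argument. Our
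arena was chosen to make the proof short, and we make no claim that it performs better
in practice than the automata used by synthesis tools.

\begin{thebibliography}{99}

\bibitem[Alur et~al.(2002)]{AHK02}
Alur, R.; Henzinger, T.~A.; and Kupferman, O. 2002.
Alternating-time temporal logic. \emph{J. ACM} 49(5):672--713.

\bibitem[Aminof et~al.(2019)]{ADMR19}
Aminof, B.; De~Giacomo, G.; Murano, A.; and Rubin, S. 2019.
Planning under LTL environment specifications. In \emph{ICAPS}.

\bibitem[Aminof et~al.(2023)]{ADDFRZ23}
Aminof, B.; De~Giacomo, G.; Di~Stasio, A.; Francon, H.; Rubin, S.; and Zhu, S. 2023.
\LTLf synthesis under environment specifications for reachability and safety
properties. arXiv:2308.15184.

\bibitem[Aminof et~al.(2024)]{ADRV24}
Aminof, B.; De~Giacomo, G.; Rubin, S.; and Vardi, M.~Y. 2024.
LTLf+ and PPLTL+: Extending LTLf and PPLTL to infinite traces. arXiv:2411.09366.

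\bibitem[Bansal et~al.(2023)]{BLTVW23}
Bansal, S.; Li, Y.; Tabajara, L.~M.; Vardi, M.~Y.; and Wells, A. 2023.
Model checking strategies from synthesis over finite traces. arXiv:2305.08319.

\bibitem[Bernet et~al.(2002)]{BJW02}
Bernet, J.; Janin, D.; and Walukiewicz, I. 2002.
Permissive strategies: from parity games to safety games.
\emph{RAIRO Theor. Inform. Appl.} 36(3):261--275.

\bibitem[Camacho et~al.(2018)]{CBM18}
Camacho, A.; Bienvenu, M.; and McIlraith, S.~A. 2018.
Finite LTL synthesis with environment assumptions and quality measures.
In \emph{KR}. arXiv:1808.10831.

\bibitem[Chandra et~al.(1981)]{CKS81}
Chandra, A.~K.; Kozen, D.~C.; and Stockmeyer, L.~J. 1981.
Alternation. \emph{J. ACM} 28(1):114--133.

\bibitem[De~Giacomo and Vardi(2013)]{DV13}
De~Giacomo, G., and Vardi, M.~Y. 2013.
Linear temporal logic and linear dynamic logic on finite traces. In \emph{IJCAI}.

\bibitem[De~Giacomo and Vardi(2015)]{DV15}
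De~Giacomo, G., and Vardi, M.~Y. 2015.
Synthesis for LTL and LDL on finite traces. In \emph{IJCAI}.

\bibitem[De~Giacomo et~al.(2020)]{DDFR20}
De~Giacomo, G.; Di~Stasio, A.; Fuggitti, F.; and Rubin, S. 2020.
Pure-past linear temporal and dynamic logic on finite traces. In \emph{IJCAI}.

\bibitem[De~Giacomo et~al.(2026)]{DLPPV26}
De~Giacomo, G.; Lesp\'erance, Y.; Parretti, G.; Patrizi, F.; and Vardi, M.~Y. 2026.
Incremental \LTLf synthesis. arXiv:2603.01201.

\bibitem[Vardi and Stockmeyer(1985)]{VS85}
Vardi, M.~Y., and Stockmeyer, L. 1985.
Improved upper and lower bounds for modal logics of programs. In \emph{STOC}.

\bibitem[Zhu and De~Giacomo(2022)]{ZD22}
Zhu, S., and De~Giacomo, G. 2022.
Act for your duties but maintain your rights. In \emph{KR}. arXiv:2302.03384.

\end{thebibliography}

\end{document}
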